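# UPPER AND LOWER BOUNDS ON THE ITERATION COMPLEXITY OF NONMONOTONE GRADIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sampling methods converge with probability one, but the classical theory does not say how many iterations they need. We show that a nonmonotone line search yields polynomial bounds for every $L$-Lipschitz function on $\mathbb{R}^n$ with initial optimality gap at most $F$. Let $\epsilon$ be the radius and $\nu\le L$ the tolerance of the stationarity test, and let $m$ gradients be sampled per iteration, with $2^{10}(L/\nu)^4\le m\le e^n$. If the Armijo condition is relaxed by a sufficiently large constant, a variant that keeps one aggregate gradient passes the test within
$$O\left(\min\left\{\Big(\frac{n}{\ln m}\Big)^{1/3},\frac{L^2}{\nu^2}\right\}\frac{F+L\epsilon}{\epsilon\nu}\right)$$
iterations in expectation. If also $m\ge n$ and $L/\nu\le F/(\epsilon\nu)\le\min\{L^2/\nu^2,(n/\ln m)^{2/3}\}$, we prove that this is optimal, up to a universal constant, among all randomized methods that make $m$ first-order queries per iteration. In contrast, with short steps and a small summable relaxation, the standard method may need exponentially many gradients to pass the test.

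**Key words.** nonsmooth optimization, nonconvex optimization, gradient sampling, nonmonotone line search, parallel complexity

**AMS subject classifications.** 65K10, 90C26, 90C60

## 1. Introduction.

The gradient sampling method (GS) of Burke, Lewis and Overton [5] minimizes a nonsmooth, nonconvex function $f:\mathbb{R}^n\to\mathbb{R}$ by evaluating gradients at $m$ random points within distance $\epsilon$ of the iterate $x_k$. The shortest vector $g_k$ in their convex hull provides both a search direction and a stationarity test, $\|g_k\|\le\nu$. The $m$ gradients can be computed simultaneously, so the number of iterations is a natural measure of running time.

The convergence proofs [4, 5, 13] wait for the samples to fall in a certain open set, and they give no estimate of the waiting time. Helou, Santos and Simões [12] observed that the step sizes can become tiny during this wait. As a remedy, they proposed the nonmonotone condition
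$$f(x_k+t_kd_k)\le f(x_k)-\beta\alpha_kt_k\|g_k\|^2+\Delta_k,\qquad d_k=-\alpha_kg_k, \tag{1.1}$$
where we call $\Delta_k$ the *allowance*. They proved that summable allowances preserve convergence and reported a gain in robustness. The number of iterations remained unknown.

Complexity bounds do exist for related methods. Let $f$ be $L$-Lipschitz with $f(x_0)-\inf f\le F$, and write
$$\kappa:=L/\nu,\qquad D:=\max\{1,\,n/\ln m\}.$$
Goldstein's conceptual method [11], which uses all the gradients in a ball, takes $O(F/(\epsilon\nu))$ steps. The implementable methods of [8, 9, 19] compute gradients one after another and pay an additional factor $\kappa^2$. One may also apply a smooth method to a local average of $f$, whose gradient has a Lipschitz constant of order $\sqrt nL/\epsilon$ [15]. For gradient descent with large batches, the additional factor is then $\sqrt n\,\kappa$. The faster smooth methods known to us also leave a positive power of $\kappa$.

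In this paper we show that condition (1.1) leads to a complexity theory for GS, with the following results.

* With $m\ge2^{10}\kappa^4$, a suitable trial step and a sufficiently large constant allowance, the standard method stops within $O(\sqrt D\,(F+L\epsilon)/(\epsilon\nu))$ expected iterations (Theorem 3.1). The usual requirement $m\ge n+1$ is not needed.
* Under the same conditions, an aggregated variant replaces $\sqrt D$ by $\min\{D^{1/3},\kappa^2\}$ (Theorem 3.2). Both theorems also give polynomial bounds for any smaller constant allowance, with a larger $m$.
* If $m\ge n$ and $\kappa\le F/(\epsilon\nu)\le\min\{\kappa^2,D^{2/3}\}$, no randomized method with $m$ queries per iteration improves on the second bound by more than a constant factor (Theorem 4.1). This holds wherever the method places its queries, and even if it need not certify its output.
* With short steps and $\sum_k\Delta_k\le L\epsilon/256$, the standard method may need of order $4^n/m$ iterations to pass its test (Proposition 4.1).

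In the stated range, these results determine the parallel complexity of finding an approximately stationary point of a Lipschitz function, and a nonmonotone GS method attains it. The bounds count iterations. The total number of gradients is larger than in [8, 9, 19].

Several ingredients come from earlier work. Lemma 3.1 adapts the leave-one-out argument for support vector machines [17]. Aggregation goes back to Wolfe [18] and was brought to GS in [7]. In convex optimization, one batch of gradients is known to describe a smoothed function on a small ball [2], and the exponent $1/3$ appears in the parallel bounds of [2, 16]; see also [3]. Our lower bound follows the method of randomly rotated chains [6, 16] and borrows the idea of a wall from [2], although both the chain and the wall are constructed differently here. For sequential methods in very high dimension it has the order $FL^2/(\epsilon\nu^3)$, which was obtained for stochastic oracles in [8]. Our concern is with many queries per iteration, and we claim no priority for the sequential case.

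Section 2 fixes the setting and the model algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open.

We use the following notation:

* $\operatorname{co}\mathcal X$ is the convex hull of $\mathcal X$;
* $\|\cdot\|$ is the Euclidean norm and $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$;
* $a_+:=\max\{a,0\}$, and $\operatorname{med}$ is the median of three numbers;
* $\mathcal P$ and $\mathbb E$ denote probability and expectation.

## 2. Basic Concepts.

We work under the following hypothesis.

**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, is $L$-Lipschitz, and $f(x_0)-\inf f\le F$. The tolerances satisfy $\epsilon>0$ and $0<\nu\le L$.*

By Rademacher's theorem, $f$ is differentiable almost everywhere. No continuity of its gradient is assumed. The Clarke subdifferential $\overline\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$.

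**Definition 2.1 ($(\epsilon,\nu)$-stationarity)** *A point $x$ is $(\epsilon,\nu)$-stationary if the set $\overline\partial_\epsilon f(x):=\operatorname{co}\overline\partial f(\mathcal B(x,\epsilon))$ contains a vector of norm at most $\nu$.*

Our model is the normalized method of [12], with the Euclidean metric, run until the first reduction of the radius. We omit $\nabla f(x_k)$ and the perturbation of the direction. A positive allowance makes both unnecessary, and it also removes the differentiability test [4, Section 4.2].

> **Algorithm 2.1: Nonmonotone gradient sampling**
>
> **Step 0.** Choose $x_0$, $m$, $\vartheta>0$, $\beta,\gamma\in(0,1)$ and allowances $\Delta_k\ge\Delta>0$. Set $k=0$.
>
> **Step 1.** Draw $x_{k1},\dots,x_{km}$ independently and uniformly from $\mathcal B(x_k,\epsilon)$.
>
> **Step 2.** Let $g_k$ be the shortest vector in $\operatorname{co}\{\nabla f(x_{ki})\}_{i=1}^m$. If $\|g_k\|\le\nu$, stop.
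>
> **Step 3.** Set $\alpha_k=\vartheta/\|g_k\|$ and $d_k=-\alpha_kg_k$. Find the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ satisfying (1.1).
>
> **Step 4.** Set $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 1.

The sampled gradients exist with probability one, and the final iterate is $(\epsilon,\nu)$-stationary.

If $\|d_k\|\le\ell$, then $\alpha_k\|g_k\|^2\le L\ell$, so (1.1) holds as soon as $2L\ell t_k\le\Delta$. The line search therefore returns
$$t_k\ge\tau(\ell):=\min\{1,\ \gamma\Delta/(2L\ell)\}. \tag{2.1}$$

We need two more standard facts. The shortest vector $g$ of a compact convex set $\mathcal C$ satisfies
$$v^Tg\ge\|g\|^2\quad\text{for all }v\in\mathcal C. \tag{2.2}$$
If $u$ is uniform on the unit sphere of $\mathbb R^p$, $p\ge2$, and $e$ is a fixed unit vector, then [1, Lemma 2.2]
$$\mathcal P[u^Te\ge a]\le\exp(-pa^2/2)\quad\text{for all }a\ge0. \tag{2.3}$$

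## 3. Iteration Bounds for GS Methods.

A sampled direction may fail to decrease $f$, because the samples can miss a small region near $x_k$. We show that it still decreases a local average of $f$, up to an error with small expectation. The allowance lets the method take such a step.

### 3.1. The Standard Method.

We first measure how much a fresh gradient violates (2.2).

**Lemma 3.1** *Let $v_1,\dots,v_{m+1}$ be independent and identically distributed in $\mathcal B(0,L)$, and let $\mathcal A\subset\mathcal B(0,L)$ be a fixed finite set, possibly empty. If $g$ is the shortest vector in $\operatorname{co}(\mathcal A\cup\{v_1,\dots,v_m\})$, then*
$$\mathbb E\big(\|g\|^2-v_{m+1}^Tg\big)_+\le\frac{4L^2}{m+1}.$$

*Proof.* Let $w$ be the shortest vector in $\operatorname{co}(\mathcal A\cup\{v_1,\dots,v_{m+1}\})$. Write it as a convex combination in which $v_i$ has weight $\lambda_i$. Let $w_i$ be the shortest vector when $v_i$ is left out, and set $a_i:=\|w_i\|^2-v_i^Tw_i$.

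By (2.2), we have $w^Tw_i\ge\|w\|^2$ and $w^Tw_i\ge\|w_i\|^2-\lambda_ia_i$. Adding these inequalities gives
$$\|w_i-w\|^2\le\lambda_ia_i.$$

Suppose that $a_i>0$. Then $\lambda_i>0$, since otherwise $w_i=w$ and (2.2) would give $a_i\le0$. A vector with positive weight satisfies (2.2) with equality. Hence $v_i^Tw=\|w\|^2$, and so $\|w-v_i\|\le L$. It follows that
$$a_i=(w_i+w-v_i)^T(w_i-w)\le2L\sqrt{\lambda_ia_i},$$
that is, $a_i\le4L^2\lambda_i$. Thus $\sum_i(a_i)_+\le4L^2$. The $a_i$ have a common distribution and $w_{m+1}=g$, which proves the claim. □

For a sampling radius $R$, we define
$$r:=R\,m^{-1/(2n)},\qquad \bar f(x):=\text{the mean of } f\text{ over }\mathcal B(x,r).$$
This function is used only in the analysis. It is $L$-Lipschitz, and
$$\bar f(x_0)-\inf\bar f\le F+LR. \tag{3.1}$$
We denote by $\pi(x,p,R)$ the law of $x+up+z$, where $u$ and $z$ are independent and uniform on $[0,1]$ and $\mathcal B(0,R)$, respectively. Algorithm 2.1 samples from $\pi(x_k,0,\epsilon)$.

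**Lemma 3.2** *Suppose that $\sqrt m\ge8\kappa$ and $\nu\le\|g\|\le L$. Let $d=-\alpha g$ with $\alpha>0$, and assume that*
$$\|d-p\|\le\max\left\{\frac{R}{6\sqrt D},\ \frac{\alpha\|g\|^2}{8L}\right\}. \tag{3.2}$$
*Let $V$ be the mean of $v(y):=(\|g\|^2-\nabla f(y)^Tg)_+$ under $\pi(x,p,R)$. Then, for all $t\in[0,1]$,*
$$\bar f(x+td)\le\bar f(x)-\tfrac34t\alpha\|g\|^2+\alpha\sqrt m\,V.$$

*Proof.* Write $\langle\cdot\rangle_{y,a}$ for the mean over $\mathcal B(y,a)$. By Fubini's theorem, every $w\in\mathbb R^n$ satisfies
$$\bar f(x+tw)-\bar f(x)=\int_0^t\langle\nabla f^Tw\rangle_{x+uw,r}\,du. \tag{3.3}$$
Almost everywhere, we have $\nabla f^Td\le-\alpha\|g\|^2+\alpha v$ and $0\le v\le2L\|g\|$. Note also that $(R/r)^n=\sqrt m$.

*Case 1: $\|d-p\|\le R/(6\sqrt D)$.* We claim that, for $u\in[0,1]$, at most a fraction $m^{-1/2}$ of $\mathcal B(x+ud,r)$ lies outside $\mathcal B(x+up,R)$.

Put $q:=(\ln m)/n$ and $b:=u(d-p)$. If $q>1$, then $r<5R/6$ and $\|b\|\le R/6$, so nothing lies outside. If $q\le1$, then $R^2-r^2=R^2(1-e^{-q})\ge R^2q/2$ and $\|b\|\le R\sqrt q/6$. Any $z\in\mathcal B(0,r)$ with $\|z+b\|>R$ then satisfies
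$$z^Tb>\tfrac12\left(\tfrac12-\tfrac1{36}\right)R^2q\ge\sqrt q\,\|z\|\|b\|.$$
By (2.3), such points form a fraction at most $e^{-nq/2}=m^{-1/2}$, as claimed.

Consequently,
$$\langle v\rangle_{x+ud,r}\le\sqrt m\,\langle v\rangle_{x+up,R}+\frac{2L\|g\|}{\sqrt m}\le\sqrt m\,\langle v\rangle_{x+up,R}+\frac{\|g\|^2}4.$$
Since $\int_0^t\langle v\rangle_{x+up,R}\,du\le V$, the result follows from (3.3) with $w=d$.

*Case 2: $L\|d-p\|\le\alpha\|g\|^2/8$.* Now $\nabla f^Tp\le-\frac78\alpha\|g\|^2+\alpha v$ and $\langle v\rangle_{x+up,r}\le\sqrt m\,\langle v\rangle_{x+up,R}$. We apply (3.3) with $w=p$ and then use $\bar f(x+td)\le\bar f(x+tp)+t\alpha\|g\|^2/8$. □

These two lemmas give our first bound. From now on, $N$ denotes the number of iterations, including the one in which the algorithm stops.

**Theorem 3.1** *Under Assumption 2.1, run Algorithm 2.1 with $\vartheta\le\epsilon/(6\sqrt D)$ and $m\ge(32\kappa^2/\tau)^2$, where $\tau=\tau(\vartheta)$. Then*
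$$\mathbb E N\le\frac{2(F+L\epsilon)}{\tau\vartheta\nu}.$$
*In particular, if $\vartheta=\epsilon/(6\sqrt D)$, $\Delta\ge2L\vartheta/\gamma$ and $m\ge2^{10}\kappa^4$, then $\mathbb EN\le12\sqrt D\,(F+L\epsilon)/(\epsilon\nu)$.*

*Proof.* Take $R=\epsilon$. For each iteration that is started, let $V_k$ be the mean of $(\|g_k\|^2-\nabla f(y)^Tg_k)_+$ under its sampling law. By Lemma 3.1, the expectation of $V_k$ given the earlier iterations is at most $4L^2/m$.

If the iteration does not stop, Lemma 3.2 with $p=0$ and (2.1) give
$$\bar f(x_{k+1})\le\bar f(x_k)-\tfrac34\tau\vartheta\nu+(\vartheta/\nu)\sqrt m\,V_k.$$
The last term is nonnegative, and its expectation given the earlier iterations is at most $4\vartheta\nu\kappa^2/\sqrt m\le\tau\vartheta\nu/8$.

Let $N_j:=\min\{N,j\}$ and $Y:=(F+L\epsilon)/(\tau\vartheta\nu)$, so that $Y\ge6$. Summing over the first $N_j$ iterations and using (3.1), we obtain
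$$\tfrac34(\mathbb EN_j-1)\le Y+\tfrac18\mathbb EN_j.$$
Thus $\mathbb EN_j\le(8Y+6)/5\le2Y$, and we let $j\to\infty$. □

### 3.2. Sampling Along the Previous Direction.

Lemma 3.2 restricts the distance between $d$ and $p$, but not the length of $d$. Longer steps are therefore possible when the direction can be predicted. We use the previous direction as the prediction, and we keep the previous vector $g_k$ in the convex hull to limit how often the prediction fails.

> **Algorithm 3.1: Nonmonotone gradient sampling with aggregation**
>
> **Step 0.** Choose $x_0,m,\beta,\gamma,\Delta_k$ as in Algorithm 2.1, and an integer $K\ge1$. Set $\ell=\epsilon/(4K)$, $k=0$ and $(\mathcal A_0,p_0,s_0)=(\emptyset,0,0)$.
>
> **Step 1.** Draw $x_{k1},\dots,x_{km}$ independently from $\pi(x_k,p_k,\epsilon/2)$.
>
> **Step 2.** Let $g_k$ be the shortest vector in $\operatorname{co}(\mathcal A_k\cup\{\nabla f(x_{ki})\}_{i=1}^m)$. If $\|g_k\|\le\nu$, stop.
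>
> **Step 3.** Set $\alpha_k=\nu\ell/\|g_k\|^2$ and $d_k=-\alpha_kg_k$. If $\|d_k-p_k\|>\ell/\sqrt K$, set $t_k=0$ (a *null step*). Otherwise, find the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ satisfying (1.1).
>
> **Step 4.** Set $x_{k+1}=x_k+t_kd_k$. If $s_k+t_k<K$, set $(\mathcal A_{k+1},p_{k+1},s_{k+1})=(\{g_k\},d_k,s_k+t_k)$. Otherwise, reset this triple to $(\emptyset,0,0)$. Increase $k$ by one and return to Step 1.

The resets divide the iterations into *cycles*. Note that $\|d_k\|=\nu\ell/\|g_k\|<\ell$.

**Lemma 3.3** *Each cycle contains at most $K$ null steps. If the algorithm stops at iteration $k$, then $x_k$ is $(\epsilon,\nu)$-stationary.*

*Proof.* If $\mathcal A_k=\{g_{k-1}\}$, then (2.2) gives
$$d_k^Tp_k=\frac{\nu^2\ell^2\,g_k^Tg_{k-1}}{\|g_k\|^2\|g_{k-1}\|^2}\ge\frac{\nu^2\ell^2}{\|g_{k-1}\|^2}=\|p_k\|^2.$$
The inequality $d_k^Tp_k\ge\|p_k\|^2$ is trivial when $p_k=0$. In both cases,
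$$\|d_k-p_k\|^2\le\|d_k\|^2-\|p_k\|^2.$$
Within a cycle, the right sides telescope to at most $\ell^2$. Each null step contributes more than $\ell^2/K$, which proves the first claim.

The vector $g_k$ is a convex combination of gradients sampled at iterations $j\le k$ of the current cycle. For these iterations, $\|x_j-x_k\|\le K\ell=\epsilon/4$ and $\|x_{ji}-x_j\|\le\ell+\epsilon/2\le3\epsilon/4$. Hence $g_k\in\overline\partial_\epsilon f(x_k)$. □

We can now prove the main upper bound.

**Theorem 3.2** *Under Assumption 2.1, run Algorithm 3.1 with*
$$K=\left\lceil\min\{(9D)^{1/3},\,64\kappa^2\}\right\rceil\quad\text{and}\quad m\ge(32\kappa^2/\tau)^2,$$
*where $\tau=\tau(\ell)$. With probability one it stops at an $(\epsilon,\nu)$-stationary point, and*
$$\mathbb EN\le\frac{16K}{\tau}\cdot\frac{F+L\epsilon}{\epsilon\nu}.$$
*In particular, if $\Delta\ge2L\ell/\gamma$ and $m\ge2^{10}\kappa^4$, then $\mathbb EN=O\big(\min\{D^{1/3},\kappa^2\}(F+L\epsilon)/(\epsilon\nu)\big)$.*

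*Proof.* Take $R=\epsilon/2$. If $K^3\ge9D$, then $\ell/\sqrt K\le R/(6\sqrt D)$. If $K\ge64\kappa^2$, then $\ell/\sqrt K\le\nu\ell/(8L)=\alpha_k\|g_k\|^2/(8L)$. So (3.2) holds at every step that is not null.

Define $V_k$ and $N_j$ as in the previous proof. Since $\alpha_k\le\ell/\nu$, Lemma 3.2 gives
$$\bar f(x_{k+1})\le\bar f(x_k)-\tfrac34t_k\nu\ell+(\ell/\nu)\sqrt m\,V_k. \tag{3.4}$$
This inequality also holds trivially at null steps. By Lemma 3.1 with $\mathcal A=\mathcal A_k$, the last term has expectation at most $\tau\nu\ell/8$ given the earlier iterations.

Let $S$ be the sum of the step sizes in the first $N_j$ iterations. By (2.1), at most $S/\tau$ of these steps are not null. At most $S/K$ cycles are completed, so Lemma 3.3 allows at most $S+K$ null steps. Therefore $N_j\le2S/\tau+K+1$.

Summing (3.4) and using (3.1), we obtain
$$\tfrac38\tau\nu\ell\,(\mathbb EN_j-K-1)\le F+\tfrac12L\epsilon+\tfrac18\tau\nu\ell\,\mathbb EN_j.$$
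Since $\tau\nu\ell(K+1)\le L\epsilon/2$, this yields $\frac14\tau\nu\ell\,\mathbb EN_j\le F+L\epsilon$. We let $j\to\infty$ and apply Lemma 3.3. □

**Observation on the allowance.** When $\tau=1$, the first trial step always satisfies (1.1). Each iteration then consists of a single round of $m$ simultaneous gradient evaluations. A smaller allowance restricts the increases of $f$ more tightly, at the price of the factor $1/\tau$.

## 4. Lower Bounds.

We first show that Theorem 3.1 fails for small summable allowances. We then compare Theorem 3.2 with arbitrary first-order methods.

### 4.1. Small Total Allowance.

The next result covers the monotone line search, and it allows the gradient at the iterate to be used.

**Proposition 4.1** *Let $\kappa\ge16$ and $F\ge L\epsilon$. Consider a method that, at iteration $k$,*

* *draws $m$ points uniformly from $\mathcal B(x_k,\epsilon)$;*
* *stops only if the convex hull of their gradients and of $\nabla f(x_k)$, when it exists, meets $\mathcal B(0,\nu)$;*
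* *otherwise moves by at most $\epsilon/24$, with $f(x_{k+1})\le f(x_k)+\Delta_k$.*

*Suppose that $\Delta_k\ge0$ and $\sum_k\Delta_k\le L\epsilon/256$. Then there is a function $f$ such that, for every $x_0\in\mathcal B(0,\epsilon/512)$, Assumption 2.1 holds and the method makes more than $4^n/(2m)$ iterations with probability at least $1/2$.*

*Proof.* Write $x=(\xi,x')\in\mathbb R\times\mathbb R^{n-1}$ and $a(x):=|\xi|+\|x'\|$. Set
$$f(x):=\max\{-2\nu\xi,-F/2\}+\tfrac L4\big(\epsilon/8-|a(x)-\epsilon/8|\big)_+.$$
Since $a$ is $\sqrt2$-Lipschitz, Assumption 2.1 holds. On the set $\{a\le\epsilon/8\}$ we have $f=-2\nu\xi+La/4\ge La/8$. All iterates satisfy $f(x_k)<L\epsilon/128$, and one step changes $a$ by less than $\epsilon/16$. By induction, $a(x_k)<\epsilon/16$ for all $k$.

A sample falls in $\mathcal B(0,\epsilon/4)$ with probability at most $4^{-n}$. Every other sample has gradient $(-2\nu,0)$. When $\nabla f(x_k)$ exists, it equals $(-2\nu,0)+\frac L4(\pm1,w)$ with $\|w\|=1$. The line through these two vectors is at distance $\sqrt2\,\nu$ from the origin. Hence the method cannot stop before a sample falls in $\mathcal B(0,\epsilon/4)$, and a union bound completes the proof. □

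### 4.2. A Function That Reveals One Coordinate at a Time.

Fix integers $J,K\ge1$, and put
$$T:=J(K+1),\qquad M:=\sqrt K+9\sqrt J.$$
We split $z\in\mathbb R^T$ into $J$ consecutive blocks $(z_{l,1},\dots,z_{l,K},c_l)$. For each block we define, backwards in $i$,
$$\mu_{l,K+1}:=c_l,\qquad \mu_{l,i}:=\operatorname{med}\left\{\sqrt K z_{l,i},\ \mu_{l,i+1}-\tfrac1K,\ \mu_{l,i+1}+\tfrac1K\right\},\qquad \mu_l:=\mu_{l,1}.$$
This recursion is the play operator of hysteresis theory [14].

The function $\mu_l$ is $\sqrt K$-Lipschitz and nondecreasing in every coordinate. Let $b_l\in\mathbb R^T$ equal $(K^{-1/2},\dots,K^{-1/2},1)$ on block $l$ and zero elsewhere. Then
$$|\mu_l-c_l|\le1,\qquad\|b_l\|=\sqrt2,\qquad\mu_l(z+tb_l)=\mu_l(z)+t. \tag{4.1}$$
Thus $\mu_l$ behaves like $c_l$ on a large scale, while near the origin it depends only on $z_{l,1}$.

To link the blocks, let
$$\phi(c):=\operatorname{med}\{0,c-4,1\},\quad\chi(\mu):=\operatorname{med}\{-2,\mu,2\},\quad\psi(c):=\min\{c+1,0\}+\operatorname{med}\{0,c-1,6\},$$
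and define
$$\omega_l:=(1-\phi(c_l))\prod_{i<l}\phi(c_i),\qquad h(z):=-\sum_{l=1}^J\omega_l\,\chi(\mu_l)-5\sum_{l=1}^J\psi(c_l).$$

**Lemma 4.1** *The function $h$ has the following properties.*

*i) It is $M$-Lipschitz and nonincreasing in every coordinate. Moreover, $h(0)=0$ and $h\ge-32J$.*

*ii) If $z_T<3$, there is an index $l$ such that, whenever $\|z'-z\|<1$, we have $h(z'+tb_l)\le h(z')-t$ for all sufficiently small $t>0$.*

*iii) If $1\le k\le T$ and $|z_j|<1/(2K^{3/2})$ for all $j\ge k$, then $h(z)=h(z_1,\dots,z_k,0,\dots,0)$.*

*Proof.* First regard the $c_l$ and $\mu_l$ as independent variables. The weights $\omega_l$ are nonnegative and sum to at most one. So $\sum_l\omega_l\chi(\mu_l)$ lies in $[-2,2]$. It is affine in each $\phi(c_l)\in[0,1]$, and its slope in that variable is therefore at most $4$ in absolute value.

The increments of $\phi$ are bounded by those of $\psi$. For $t>0$, this gives two rules:

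(a) raising $c_l$ by $t$ lowers $h$ by at least $\psi(c_l+t)-\psi(c_l)$ and by at most $9t$;

(b) raising $\mu_l$ by $t$ lowers $h$ by $\omega_l(\chi(\mu_l+t)-\chi(\mu_l))$.

Monotonicity follows, and so does the estimate
$$|h(z)-h(z')|\le9\sum_l|c_l-c_l'|+\max_l|\mu_l-\mu_l'|\le M\|z-z'\|,$$
where primes denote values at $z'$. Also $h(0)=0$ and $h\ge-2-30J$. This proves *i)*.

For *ii)*, note that moving by $tb_l$ raises $c_l$ and $\mu_l$ by $t$ and changes no other block. Suppose that some $c_l$ lies in $[3,6]$. Then $c_l'\in(2,7)$, where $\psi$ has slope one, and (a) and (b) give the claim.

Otherwise, let $l$ be the first index with $c_l<3$. It exists because $c_J=z_T$. Then $c_i'>5$ for $i<l$ and $c_l'<4$, so $\omega_l=1$ near $z'$. If $c_l'\notin[-1,1)$, then $\psi$ has slope one immediately to the right of $c_l'$. If $c_l'\in[-1,1)$, then $\mu_l'\in[-2,2)$ by (4.1), and $\chi$ has slope one immediately to the right of $\mu_l'$. In both cases, (a) and (b) give the claim.

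For *iii)*, let coordinate $k$ belong to block $l$. The functions $\phi$ and $\psi$ vanish at $c_l,\dots,c_J$, so the coordinates after $k$ can affect $h$ only through $\mu_l$. If $z_k$ is the last coordinate of its block, we are done. Otherwise $z_k=z_{l,i}$ for some $i\le K$. The numbers $\sqrt Kz_{l,i},\dots,\sqrt Kz_{l,K},c_l$ are all smaller than $1/(2K)$ in absolute value, so backward induction gives $\mu_{l,i}=\sqrt Kz_{l,i}$. The same holds at the truncated point, and hence $\mu_l$ is the same at both points. □

### 4.3. Hiding the Coordinates.

Let $U=[u_1\ \cdots\ u_T]\in\mathbb R^{n\times T}$ have orthonormal columns, and write $z=U^Tx$. If $U$ is random, a query has small components along the columns not yet revealed, unless it lies far from the span of the revealed ones. We neutralize distant queries with a wall that creates no stationary points.

Fix $\theta>0$ such that
$$\theta^2T\le1/2,\qquad6\theta\le1/(2K^{3/2}). \tag{4.2}$$
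For $0\le p\le T$, let
$$\rho_p(x):=\Big(1+\|x\|^2-\sum_{j\le p}z_j^2\Big)^{1/2},\qquad\lambda_p:=(1-\theta^2)^{-p/2},$$
and set
$$\rho(x):=\min_{0\le p\le T}\lambda_p\rho_p(x).$$
Each $\rho_p$ is smooth and 1-Lipschitz, and $1\le\lambda_p\le\sqrt2$ by (4.2). Hence $\rho$ is $\sqrt2$-Lipschitz. With $x^\perp:=x-Uz$, we also have
$$\rho(x)\le\sqrt2\,\rho_T(x)=\sqrt{2+2\|x^\perp\|^2}. \tag{4.3}$$

Let $S_a$ be the map that replaces each coordinate $z_j$ by $\operatorname{sign}(z_j)(|z_j|-a)_+$. For $w\ge0$, define
$$H(z,w):=h(S_{\theta w}z)+2Mw,\qquad f_U(x):=H\big(U^Tx,(\rho(x)-6)_+\big).$$
As a function of $z$, $H$ is $M$-Lipschitz and nonincreasing in every coordinate. Since $\|S_{\theta w}z-S_{\theta w'}z\|\le\theta\sqrt T\,|w-w'|\le|w-w'|$, we have
$$M(w'-w)\le H(z,w')-H(z,w)\le3M(w'-w)\quad\text{for }w'\ge w\ge0. \tag{4.4}$$
Consequently, $f_U$ is $6M$-Lipschitz, $f_U(0)=0$ and $f_U\ge-32J$.

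Finally, consider the open sets
$$\mathcal O_k:=\{x:\ |u_j^Tx|<\theta\rho_{j-1}(x)\ \text{ for } k\le j\le T\},\qquad\mathcal O_1\subset\dots\subset\mathcal O_T.$$

**Lemma 4.2** *Suppose that (4.2) holds.*

*i) For each $k\le T$, there is a Lipschitz function $f_k$, determined by $u_1,\dots,u_k$ alone, that agrees with $f_U$ on $\mathcal O_k$.*

*ii) No point of $\mathcal O_T$ is $(1/2,1/7)$-stationary for $f_U$.*

*Proof.* Let $x\in\mathcal O_k$. For $j\ge k$, we have $\rho_j^2=\rho_{j-1}^2-z_j^2>(1-\theta^2)\rho_{j-1}^2$, that is, $\lambda_j\rho_j>\lambda_{j-1}\rho_{j-1}$. Therefore
$$\rho(x)=\min_{p\le k-1}\lambda_p\rho_p(x)\ge\rho_{k-1}(x),\qquad|z_j|<\theta\rho(x)\quad\text{for }j\ge k. \tag{4.5}$$
With $w=(\rho(x)-6)_+$, the coordinates $j\ge k$ of $S_{\theta w}z$ are thus smaller than $6\theta$ in absolute value. By (4.2) and Lemma 4.1 *iii)*, assertion *i)* holds with
$$f_k(x):=H\Big((z_1,\dots,z_k,0,\dots,0),\ \big(\min_{p\le k-1}\lambda_p\rho_p(x)-6\big)_+\Big).$$

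For *ii)*, let $x\in\mathcal O_T$. It suffices to find $v$ with $\|v\|<7$ such that
$$f_U(y+tv)\le f_U(y)-t\quad\text{whenever }\|y-x\|<1\text{ and }t>0\text{ is sufficiently small}. \tag{4.6}$$
Indeed, every $g\in\overline\partial_{1/2}f_U(x)$ then satisfies $g^Tv\le-1$, so that $\|g\|>1/7$.

If $\rho(x)<8$, then $|z_T|<8\theta<3$ by (4.5), and we take $b:=b_l$ from Lemma 4.1 *ii)*. If $\rho(x)\ge8$, we take $b:=0$.

*Case 1: $\|x^\perp\|\le3$.* By (4.3), we have $\rho<6$ on the open unit ball around $x$. There $f_U(y)=h(U^Ty)$, and $v=Ub$ satisfies (4.6).

*Case 2: $\|x^\perp\|>3$.* Put $e:=x^\perp/\|x^\perp\|$ and $v:=Ub-6e$, so that $\|v\|\le\sqrt{38}<7$. Let $\|y-x\|<1$. Then $y^Te>2$, and the component of $y^\perp$ orthogonal to $e$ has norm less than one. So (4.3) gives
$$\rho(y)^2\le4+2(y^Te)^2\le3(y^Te)^2.$$
If $p$ attains the minimum that defines $\rho(y)$, it follows that
$$\lambda_p\nabla\rho_p(y)^Te=\frac{\lambda_p^2\,y^Te}{\rho(y)}\ge\frac1{\sqrt3},\qquad\lambda_p\nabla\rho_p(y)^Tv\le2-\frac6{\sqrt3}<-1.$$
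Hence $\rho(y+tv)\le\rho(y)-t$ for small $t>0$.

If $\rho(y)>6$, then (4.6) follows from (4.4), from $M\ge1$ and from the monotonicity of $H$ in $z$, because $U^Tv=b\ge0$. If $\rho(y)\le6$, then $\rho(x)<8$, so $b=b_l$. In that case $f_U(y+tv)=h(U^Ty+tb_l)$ for small $t\ge0$, and (4.6) follows from Lemma 4.1 *ii)*. □

We can now state the lower bound. A *method with $m$ queries per round* starts from $x_0=0$. In each round it chooses $m$ points anywhere in $\mathbb R^n$, as measurable functions of a random seed and of all earlier answers. It receives $f$ and the whole set $\overline\partial f$ at each of these points. After $N$ rounds it returns a point.

**Theorem 4.1** *There is a universal constant $c>0$ with the following property. Suppose that*
$$m\ge n\ge2,\qquad\kappa\le\frac F{\epsilon\nu}\le\min\{\kappa^2,D^{2/3}\}, \tag{4.7}$$
*and put*
$$X:=\min\{D^{1/3},\kappa^2\}\,\frac F{\epsilon\nu}.$$
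*For every method with $m$ queries per round and $N\le cX-1$ rounds, there is a function satisfying Assumption 2.1 for which, with probability at least $1/2$, the returned point is not $(\epsilon,\nu)$-stationary.*

*Proof.* We take $c=10^{-24}$, making no attempt to optimize it. We may assume that $X\ge10^{24}$, since otherwise the statement is empty. By (4.7), we have $X\le D$ and $X\le\kappa^4$. In particular, $D=n/\ln m$ and $F/(\epsilon\nu)\ge\kappa\ge10^6$. Set
$$K:=\left\lfloor10^{-6}\min\{D^{1/3},\kappa^2\}\right\rfloor,\qquad J:=\left\lfloor10^{-6}\frac F{\epsilon\nu}\right\rfloor,\qquad\theta^2:=\frac{16}D.$$
Then $J,K\ge1$, $K^3\le10^{-18}D$ and
$$N+1\le10^{-12}X/4\le T\le2\cdot10^{-12}D.$$
Thus (4.2) holds and $T\le n/2$. Moreover, $J,K\le10^{-6}\kappa^2$, which gives $M\le\kappa/100$.

The function $x\mapsto14\epsilon\nu f_U(x/(2\epsilon))$ has Lipschitz constant at most $42\nu M\le L$ and initial gap at most $448J\epsilon\nu\le F$. Its $(\epsilon,\nu)$-stationary points correspond to the $(1/2,1/7)$-stationary points of $f_U$. After rescaling the method, it is therefore enough to consider $f_U$.

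Choose $U$ uniformly at random, independently of the seed. Consider a fictitious run in which round $k$ is answered with $f_k$ in place of $f_U$. We regard the returned point as a query of round $N+1\le T$. In this run, a query $x$ of round $k$ depends only on the seed and on $u_1,\dots,u_{k-1}$.

Fix $j\ge k$, and condition on the seed and on $u_1,\dots,u_{j-1}$. Then $x$ is fixed, and $u_j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The projection of $x$ onto that subspace has norm at most $\rho_{j-1}(x)$. By (2.3),
$$\mathcal P\big[|u_j^Tx|\ge\theta\rho_{j-1}(x)\big]\le2\exp(-n\theta^2/4)=2m^{-4}.$$
There are at most $mT^2$ pairs consisting of a query and an index $j$, and $2T^2m^{-3}\le1/2$. So, with probability at least $1/2$, every query of every round $k$ lies in $\mathcal O_k$.

On this event, $f_k$ and $f_U$ agree in a neighborhood of each query of round $k$, by Lemma 4.2 *i)*. Induction on $k$ shows that the true run coincides with the fictitious one. The returned point then lies in $\mathcal O_T$, and by Lemma 4.2 *ii)* it is not $(1/2,1/7)$-stationary.

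By Fubini's theorem, there is a fixed $U$ for which the method fails with probability at least $1/2$. □

Combining the two bounds gives the optimality statement.

**Corollary 4.1** *Suppose that (4.7) holds and $m\ge2^{10}\kappa^4$. Let $N^*$ be the least number of rounds in which some method with $m$ queries per round returns an $(\epsilon,\nu)$-stationary point with probability at least $2/3$, for every function satisfying Assumption 2.1. Then*
$$N^*+1=\Theta\left(\min\left\{D^{1/3},\frac{L^2}{\nu^2}\right\}\frac F{\epsilon\nu}\right),$$
*with universal constants. Algorithm 3.1, with $K$ as in Theorem 3.2 and $\Delta\ge2L\ell/\gamma$, attains this order.*

*Proof.* The lower bound is Theorem 4.1. Since (4.7) implies $F\ge L\epsilon$, the upper bound follows from Theorem 3.2 and Markov's inequality. □

## 5. Conclusion.

The nonmonotone line search was proposed in [12] as a safeguard against tiny steps. We have shown that it also changes the worst-case behavior of gradient sampling. With an allowance bounded away from zero and polynomially many samples, the method follows a local average of the objective and stops after polynomially many expected iterations, on every Lipschitz function that is bounded below. With one aggregate gradient, its iteration count is optimal among all methods with the same number of first-order queries per round, in the range (4.7).

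Three questions remain open. Our lower bound uses mutually orthogonal directions and does not settle the complexity outside (4.7), in particular for fixed $n$ and $\nu\to0$. The sample size of order $(L/\nu)^4$ has not been optimized, and we do not know the best trade-off between samples and iterations. Finally, this study is theoretical, and the practical value of sampling along the previous direction has yet to be tested.
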